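# Sharp Generalization Bounds and Fast Rates for the Regularized Proportional Fairness Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

RPF-Net (Zeng et al., 2025) divides $M$ resources among $N$ strategic agents without money, by passing the output of a ReLU network through a regularized proportional fairness program. Its known generalization bound decays as $L^{-1/2}$ in the sample size $L$. The bound requires bounded weights and a Lipschitz solution map, but the solution map is in fact discontinuous.

We remove both requirements and improve the rate. For a network with $d$ parameters and $R$ hidden layers, the generalization error of the log Nash social welfare is $\tilde O(N\sqrt{dR/L})$. The error of each agent's exploitability is $\tilde O(\sqrt{\epsilon\,dMR/L}+dMR/L)$, where $\epsilon$ is the exploitability itself. Both bounds are tight up to logarithms for sufficiently wide and deep networks. We also show that a lottery over two trained networks comes within $\tilde O(1/L)$ of the welfare of the best $\epsilon$-incentive compatible network.

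## 1 Introduction

A supplier who cannot charge money has to trade social welfare against incentive compatibility (IC) (Cole et al., 2013). Zeng et al. (2025) learn this trade-off from samples. Their mechanism, RPF-Net, is trained to maximize the empirical log Nash social welfare (NSW) under a constraint on the empirical *exploitability*, the most that an agent can gain by misreporting.

Their main guarantee, Theorem 2, concerns networks with $R$ hidden layers of width $K$ and $d$ parameters of total $\ell_1$ norm at most $\Omega$. If utilities lie in $[1/\psi,\psi]$ and the output activation is $\Phi$-Lipschitz, it bounds both generalization errors, with probability $1-\delta$, by

$$
O\left(\psi N\sqrt{\frac{Rd\log(LN\Omega\Phi\max\{K,MN\})}{L}}+N\sqrt{\frac{\log(1/\delta)}{L}}\right).\tag{1}
$$

(The printed statement has the first denominator $L$ outside the square root. Their proof has it inside, and Theorem 3 below shows that it must be.)

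This leaves three issues. (i) The Lipschitz property is asserted to follow from the utility bounds, but it does not. (ii) The error in one agent's exploitability carries the factor $\psi N$. (iii) The rate is $L^{-1/2}$ even for nearly truthful mechanisms, so certifying exploitability $\epsilon$ takes order $\epsilon^{-2}$ samples. Our **main contributions** resolve all three.

- We prove generalization bounds with no Lipschitz condition and no restriction on the weights (Theorem 1). The welfare bound depends on $\psi$ only logarithmically. The exploitability bound has no factor $\psi$ or $N$, and certifies exploitability $O(\epsilon)$ from $\tilde O(dMR/\epsilon)$ samples.
- We give a training rule whose welfare loss against the best $\epsilon$-IC network is $\tilde O(1/L)$ (Theorem 2). One variant needs no lower bound on utilities.
- We prove lower bounds that match Theorem 1 up to logarithms, and show that no learning rule can beat the rate $1/L$ (Theorem 3).

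Two properties of the output program drive the upper bounds. Its log utilities are Hölder continuous in a bounded compression of the network output, so the program adds only logarithms to the complexity of the welfare. Its solutions can be certified with $O(M)$ real numbers, however many agents there are.

### 1.1 Related Work

**Generalization of learned mechanisms:** Dütting et al. (2019) prove an $L^{-1/2}$ bound for neural auctions by covering a bounded parameter set. Zeng et al. (2023, 2025) adapt that argument to allocation without payments. It needs a Lipschitz output layer, as does the bound of Wang and Chen (2026) for fair decision-focused learning.

**Semialgebraic methods:** Counting sign patterns avoids continuity assumptions (Goldberg and Jerrum, 1995). Recent work applies quantifier elimination to bilevel problems (Le et al., 2026) and to strategic classification (Filmus et al., 2026). The strongest such result that we know is Theorem 4.2 of Nguyen and Nguyen (2026). Applied to RPF-Net, with the hidden units and the KKT variables quantified, it gives complexity $\tilde O(d(KR+NM))$. We obtain $\tilde O(dR)$ for welfare and $\tilde O(d(M+R\min\{M,K\}))$ for exploitability. We follow Nguyen and Nguyen in using block elimination. Layerwise counting and bit extraction come from Bartlett et al. (1998, 2019). The idea of hiding a witness among an adversary's moves appears in Montasser et al. (2019).

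**Fast rates by aggregation:** Mixing two members of a nonconvex class to exploit curvature is due to Audibert (2007). Our rule is a constrained, penalized form of the midpoint estimator (Mendelson, 2019; Kanade et al., 2022), and we analyze it by the offset method (Liang et al., 2015; Vijaykumar, 2021).

**Organization.** Section 2 gives the model, Section 3 the structural results, and Section 4 the guarantees. Section 5 concludes. All proofs are in the appendix.

## 2 Preliminaries & Problem Formulation

Agent $i$ has a type $(v_i,x_i)$ consisting of positive values and positive demands for the $M$ resources. Units are chosen so that $\sum_m v_{im}\le1$ and $x_{im}\le1$. A bundle $a_i$ gives the agent utility $\sum_m v_{im}\min\{a_{im},x_{im}\}\in[0,1]$. A *profile* is $y=(v,x,b)$, where $b\ge0$, $b\ne0$, is the vector of resource budgets. All agent weights equal one, as in the proof of (1).

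A fully connected ReLU network with $R\ge1$ hidden layers of width $K$ and parameters $\omega\in\mathbb R^d$ maps $y$ to $z_\omega(y)\in\mathbb R^{NM}$. Note that $d\ge\max\{NM,KR\}$. RPF-Net then solves

$$
\max_a\ \sum_{j=1}^N\log(v_j^\top a_j)-\langle z,a\rangle\quad\text{s.t.}\quad 0\le a\le x,\quad\sum_j a_j\le b\tag{2}
$$

with $z=z_\omega(y)$. By strict concavity of the logarithm, all solutions give the same positive utilities. We denote them by $u_j(z,y)$ and write $u^\omega_j(y)=u_j(z_\omega(y),y)$. The allocation need not be unique, so we let $f_\omega(y)$ be the solution of least Euclidean norm.

The type of agent $i$ lies in a set $T_i$ defined by at most $d$ linear inequalities, for example a box. With *private demands*, the agent may report any element of $T_i$. With *public demands*, it may report any element that has the true $x_i$. Our upper bounds cover both cases.

**Definition 1 (Welfare and exploitability).** For a mechanism $f$, $\mathrm{logNSW}(f,y)$ is the sum of the agents' log utilities under truthful reports. The exploitability $\mathrm{expl}_i(f,y)$ is the supremum, over reports of agent $i$, of its gain in true utility when the others are truthful. For a lottery over mechanisms, utility means expected utility.

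We also write $\mathrm{expl}_i^+(f_\omega,y)$ for the gain when the agent may additionally choose among the solutions of (2). It dominates the exploitability under every tie-breaking rule.

The training profiles $y^1,\dots,y^L$, $L\ge2$, are drawn independently from a distribution $F$. We write $\mathbb E$ for expectation under $F$, $\hat{\mathbb E}$ for the sample mean, and $\hat{\mathbb V}$ for the unbiased sample variance. A mechanism is *$\epsilon$-IC* if $\mathbb E\,\mathrm{expl}_i\le\epsilon$ for all $i$. Parameters range over a Borel set $\Theta$, which may be all of $\mathbb R^d$. The symbols $C,c$ denote positive absolute constants that may change between occurrences.

For the welfare only, we keep the utility bound of Zeng et al. Without such a condition, the expected log welfare can be $-\infty$.

**Assumption 1.** There are $\psi\ge e$ and a set $Y$ with $F(Y)=1$ such that $u_i^\omega(y)\ge1/\psi$ for all $i$, $\omega\in\Theta$ and $y\in Y$.

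### 2.1 The RPF-Net Activation Is Not Lipschitz

Take one agent and two resources, with $v=(\frac12,\frac12)$ and $x=b=(1,1)$. For every $\eta>0$, the unique solution of (2) is $(0,1)$ at $z=(1+\eta,1)$ and $(1,0)$ at $z=(1,1+\eta)$. The utility is $\frac12$ in both cases. Bounded utilities therefore give no finite $\Phi$, under any tie-breaking rule. The jump matters for incentives, because an agent who reports $v$ falsely need not be indifferent between the two bundles.

## 3 Structure of the RPF-Net Activation

### 3.1 Stability of Utilities

The network output is unbounded, so we first compress it. For each resource $m$, set $z_{0m}=0$ and sort $z_{0m},\dots,z_{Nm}$. Shorten to $2\psi$ every gap between consecutive values that exceeds $2\psi$, keeping $z_{0m}$ at zero. Call the result $\tilde z$. Its entries lie in $[-2N\psi,2N\psi]$.

**Lemma 1.** Fix a profile $y$.

(a) For all $z,z'$, we have $\sum_j\big(\log u_j(z,y)-\log u_j(z',y)\big)^2\le\|z-z'\|_1$.

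(b) If $u_j(z,y)\ge1/\psi$ for all $j$, then $u(\tilde z,y)=u(z,y)$.

### 3.2 Certifying Allocations by Prices

Exploitability depends on the allocation itself. We describe the allocation through prices, as in the classical analysis of Eisenberg and Gale (1959), and use a second vector in $\mathbb R^M$ to resolve all agents' ties at once. For $\lambda\in\mathbb R_+^M$ and $\mu\in\mathbb R^M$, let

$$
D_j(\lambda)=\operatorname*{argmax}_{0\le a_j\le x_j}\ \big\{\log(v_j^\top a_j)-(z_j+\lambda)^\top a_j\big\},
$$

$$
\mathcal C(\lambda)=\{w\in\mathbb R^M:\ w\le b,\ \lambda_m(b_m-w_m)=0\ \forall m\},
$$

and let $\pi_j=\pi_j(\lambda,\mu)$ be the Euclidean projection of $\mu$ onto $D_j(\lambda)$.

**Lemma 2.**

(a) A bundle $a_i$ belongs to some solution of (2) if and only if there are $\lambda\ge0$ and $\mu$ such that $a_i\in D_i(\lambda)$ and $a_i+\sum_{j\ne i}\pi_j\in\mathcal C(\lambda)$.

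(b) It belongs to the least-norm solution if and only if there are $\lambda\ge0$ and $\mu$ such that $a_i=\pi_i$, the vector $w=\sum_j\pi_j$ lies in $\mathcal C(\lambda)$, and every $m$ with $\lambda_m=0$ has $\mu_m\le0$ and $\mu_m(b_m-w_m)=0$.

(c) Call an arithmetic formula in $z_j,v_j,x_j,\lambda,\mu$ *short* if it has $O(M)$ leaves. Four adaptive rounds, each querying the signs of $O(M^2)$ short formulas, determine short formulas for the coordinates of $\pi_j$ and for the linear constraints defining $D_j(\lambda)$.

### 3.3 Composing with the Network

A *$(k,r,s)$-test* is a decision tree of depth $r$ with input $(\omega,t)\in\mathbb R^d\times\mathbb R^k$. Each internal node branches on the signs of at most $s$ polynomials in $(\omega,t)$ of degree at most $s$. The test *accepts* $\omega$ if some $t$ leads to an accepting leaf.

**Lemma 3.** Given $n$ such tests, the number of acceptance patterns in $\{0,1\}^n$ produced by $\omega\in\mathbb R^d$ is at most

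$$\exp\big(Cd\,[\log n+(k+1)\,r\log(2ds)]\big).$$

Let $f^{\rm eq}$ be the equal-share mechanism $a_{im}=\min\{x_{im},b_m/N\}$, with utilities $u_i^{\rm eq}>0$. It is exactly IC, since no report can raise $\min\{a_{im},x_{im}\}$ above $\min\{x_{im},b_m/N\}$. Also $u_i^\omega\le\sum_m v_{im}\min\{x_{im},b_m\}\le Nu_i^{\rm eq}$. Put

$$
d_e=d\,(M+R\min\{M,K\})\le 2dMR .
$$

**Proposition 1.** Fix $n$ profiles and $\eta\in(0,1]$.

(a) $\mathbb R^d$ can be partitioned into at most $\exp(C[d_e\log d+d\log(n/\eta)])$ classes such that, within a class, each of $\mathrm{expl}_i$, $\mathrm{expl}_i^+$ and $u_i^\omega/u_i^{\rm eq}$ varies by at most $\eta$, for every $i$ and each of the profiles.

(b) Suppose Assumption 1 holds and the profiles lie in $Y$. Then $\Theta$ can be partitioned into at most $\exp(C[dR\log d+d\log(n\psi/\eta)])$ classes with the same property for $\log u_i^\omega$.

## 4 Theoretical Guarantees

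For $\delta\in(0,1)$, define

$$
\Delta_e=\frac{d_e\log d+d\log L+\log(1/\delta)}{L},\qquad
\Delta_w=\frac{dR\log d+d\log(L\psi)+\log(1/\delta)}{L}.
$$

### 4.1 Generalization Bounds

**Theorem 1 (Generalization Bound).** With probability at least $1-\delta$, both of the following hold.

(i) For every $\omega\in\mathbb R^d$ and every agent $i$, the numbers $e_i=\mathbb E\,\mathrm{expl}_i(f_\omega)$ and $\hat e_i=\hat{\mathbb E}\,\mathrm{expl}_i(f_\omega)$ satisfy

$$
|e_i-\hat e_i|\le C_1\Big(\sqrt{\min\{e_i,\hat e_i\}\,\Delta_e}+\Delta_e\Big),
$$

where $C_1$ is an absolute constant. The same holds for $\mathrm{expl}_i^+$.

(ii) Under Assumption 1, for every $\omega\in\Theta$, the function $W=\mathrm{logNSW}(f_\omega,\cdot)$ satisfies

$$
|\mathbb EW-\hat{\mathbb E}W|\le C\Big(\sqrt{\hat{\mathbb V}(W)\,\Delta_w}+N\Delta_w\log\psi\Big).
$$

In particular, the error is at most $CN\sqrt{\Delta_w}\,\log\psi$.

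Part (ii) removes $\Phi$ and $\Omega$ from (1) and replaces the factor $\psi$ by logarithms. Part (i) gives $e_i\le2\hat e_i+C\Delta_e$, and through $\mathrm{expl}_i^+$ it certifies any exact solver of (2).

**Remark 1.** Part (i) has a dependence on $M$ that (1) lacks. Theorem 3 shows that this is unavoidable. For a subclass on which the activation is Lipschitz, the uniform cover used by Zeng et al. can replace Proposition 1(a) in our proof. Part (i) then holds with their complexity term in $\Delta_e$, and still without the factor $\psi N$.

### 4.2 Learning at Rate $1/L$

The welfare of a network can in general be estimated only at rate $L^{-1/2}$, but it can be optimized faster. Our rule has two variants.

- **Variant A**, under Assumption 1: $\gamma=0$, $h_i^\omega=u_i^\omega$ and $B=\log\psi$.
- **Variant B**, without it: $\gamma=1/L$, $h_i^\omega=(1-\gamma)u_i^\omega/u_i^{\rm eq}+\gamma$ and $B=\log(eNL)$.

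**Algorithm 1 (Two-network training).** The maximizations are needed only to within $1/L$.

1. Let $\hat\Theta$ be the set of $\omega\in\Theta$ with $\hat{\mathbb E}\,\mathrm{expl}_i(f_\omega)\le\epsilon+C_1(\sqrt{\epsilon\Delta_e}+\Delta_e)$ for all $i$.
2. Choose $\omega_1\in\hat\Theta$ maximizing $\hat{\mathbb E}\sum_i\log h_i^\omega$.
3. Choose $\omega_2\in\hat\Theta$ maximizing
$$
\hat{\mathbb E}\sum_i\left[\log\frac{h_i^{\omega_1}+h_i^{\omega}}2-\frac1{24B}\Big(\log\frac{h_i^\omega}{h_i^{\omega_1}}\Big)^2\right].
$$
4. Output the lottery $\hat f$ that runs $f^{\rm eq}$ with probability $\gamma$, and each of $f_{\omega_1},f_{\omega_2}$ with probability $(1-\gamma)/2$.

**Theorem 2 (Fast Rate).** Let $\epsilon\ge0$, and suppose that $\Theta$ contains an $\epsilon$-IC network. With probability at least $1-\delta$,

$$
\mathbb E\,\mathrm{expl}_i(\hat f)\le\epsilon+C\big(\sqrt{\epsilon\Delta_e}+\Delta_e\big)\quad\text{for all }i,
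$$

and every $\epsilon$-IC network $\omega_*\in\Theta$ satisfies

$$
\mathbb E\big[\mathrm{logNSW}(f_{\omega_*})-\mathrm{logNSW}(\hat f)\big]\le
\begin{cases}CN\Delta_w\log\psi&\text{in Variant A},\\ CN\Delta_e\log(eNL)&\text{in Variant B}.\end{cases}
$$

With public demands, no bundle exceeds the true demand, so utilities are linear. Averaging the allocations then gives a deterministic mechanism with the same guarantees. With private demands, the theorem concerns the lottery, which can be implemented by time sharing.

### 4.3 Lower Bounds

**Theorem 3 (Lower Bounds).** There are absolute constants $C,c>0$ such that the following holds whenever $R\ge C$, $K\ge CM$ and $KR\ge NM$. Here $\mathbf E$ denotes expectation over the training sample.

(i) Let $M\ge3$ and $\psi\ge e$. There is an instance satisfying Assumption 1, with $\|\omega\|_1\le C\psi d^2$ on $\Theta$, for which

$$
\mathbf E\sup_{\omega\in\Theta}(\hat{\mathbb E}-\mathbb E)\,\mathrm{logNSW}(f_\omega)\ge cN\log\psi\cdot\min\{1,\sqrt{dR/L}\}.
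$$

(ii) Let $M\ge3$ and $\epsilon\in(0,1]$. There is an instance with private demands satisfying Assumption 1 with $\psi=16$, in which every $\omega\in\Theta$ is $\epsilon$-IC and has $\|\omega\|_1\le CMR$, for which

$$
\mathbf E\sup_{\omega\in\Theta}(\mathbb E-\hat{\mathbb E})\,\mathrm{expl}_1(f_\omega)\ge c\min\{\epsilon,\sqrt{\epsilon\,dMR/L}\}.
$$

(iii) Let $N=M=2$, with public demands. There are type sets and a set $\Theta$ with the following property. For every rule mapping samples to a mechanism or lottery $\hat f$, there are a distribution $F$ satisfying Assumption 1 with $\psi=8$ and a $0$-IC network $\omega_*\in\Theta$ such that

$$
\mathbf E\,\mathbb E\big[\mathrm{logNSW}(f_{\omega_*})-\mathrm{logNSW}(\hat f)+\mathrm{expl}_1(\hat f)\big]\ge c\min\{1,dR/L\}.
$$

Parts (i) and (ii) match Theorem 1 up to logarithms. The choice $\epsilon=dMR/L$ in (ii) matches its additive term. Part (iii) matches Theorem 2 for two agents and two resources. Finally, take $N=2$, $\epsilon=1$, $L=dMR$, constant $R$ and $K$ of order $M$ in (ii). Then (1) can hold for large $M$ only if $\Phi$ is exponential in $M$.

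## 5 Conclusion

We determined the generalization error of RPF-Net up to logarithms, without assumptions on continuity or weight size, and showed that two networks suffice to learn at rate $\tilde O(1/L)$.

The results have limits. Like (1), they refer to the exact empirical exploitability, which gradient ascent may underestimate, and we do not claim that Algorithm 1 is computationally efficient. The lower bounds do not cover narrow networks. We also leave open whether a deterministic mechanism can attain the rate of Theorem 2 when demands are private.

## A Proof of Lemma 1

(a) Let $a,a'$ solve (2) for $z,z'$, with utilities $u,u'$. First-order optimality gives

$$
\sum_j\frac{u'_j-u_j}{u_j}\le\langle z,a'-a\rangle,\qquad\sum_j\frac{u_j-u_j'}{u_j'}\le\langle z',a-a'\rangle .
$$

Adding these and using $|a_{jm}-a'_{jm}|\le1$, we get $\sum_j(u_j'/u_j+u_j/u_j'-2)\le\|z-z'\|_1$. The claim follows from $e^t+e^{-t}-2\ge t^2$.

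(b) Let $a$ solve (2) for $z$, and put $g_{jm}=v_{jm}/u_j\in[0,\psi]$. Introduce a dummy agent $0$ who holds the unallocated resources, with infinite demands and $g_{0m}=0$.

By concavity, $a$ solves (2) for a regularizer $z'$ exactly when it maximizes the linear function $\langle g-z',\cdot\rangle$ over the feasible set. This linear problem separates over resources. Its optimality condition is that no transfer between two agents helps. With $z'_{0m}=0$, that condition reads

$$
z'_{j'm}-z'_{jm}\ge g_{j'm}-g_{jm}\quad\text{whenever }a_{jm}>0\text{ and }a_{j'm}<x_{j'm}.
$$

The right side lies in $[-\psi,\psi]$. When $z$ is replaced by $\tilde z$, each difference on the left either stays the same, or keeps its sign and has magnitude at least $2\psi$ both before and after. All the inequalities survive, so $a$ also solves (2) for $\tilde z$. ∎

## B Proof of Lemma 2

Put $q_{jm}=(z_{jm}+\lambda_m)/v_{jm}$. By first-order optimality,

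$$
D_j(\lambda)=\{0\le a_j\le x_j:\ a_{jm}=x_{jm}\text{ if }q_{jm}<\alpha_j,\ \ a_{jm}=0\text{ if }q_{jm}>\alpha_j,\ \ v_j^\top a_j=1/\alpha_j\},\tag{3}
$$

where $\alpha_j$ is the reciprocal of the optimal utility. It satisfies

$$
\sum_{m:\,q_{jm}<\alpha}v_{jm}x_{jm}\ \le\ \frac1\alpha\ \le\sum_{m:\,q_{jm}\le\alpha}v_{jm}x_{jm}.\tag{4}
$$

It is the only positive solution of (4), since two solutions $\alpha<\alpha'$ would give $1/\alpha\le1/\alpha'$.

Consider the polytope $A(\lambda)=\{a: a_j\in D_j(\lambda)\ \forall j,\ \sum_ja_j\in\mathcal C(\lambda)\}$. The constraints of (2) are linear, so Lagrange multipliers exist. Hence $A(\lambda)$ is nonempty for some $\lambda\ge0$, and whenever it is nonempty it equals the solution set of (2).

(a) The stated condition exhibits a point of $A(\lambda)$, so it is sufficient. Conversely, take $a\in A(\lambda)$. Minimize $\frac12\sum_{j\ne i}\|a'_j\|^2$ subject to $a_j'\in D_j(\lambda)$ and $\sum_{j\ne i}a_j'=\sum_{j\ne i}a_j$. The constraints are polyhedral, so the last one has a multiplier, which we write as $-\mu$. Each optimal $a_j'$ then minimizes $\frac12\|a_j'\|^2-\mu^\top a_j'$ over $D_j(\lambda)$. That is, $a'_j=\pi_j$.

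(b) Minimize $\frac12\|a\|^2$ over $A(\lambda)$, with multiplier $-\mu$ for the constraint $\sum_ja_j\in\mathcal C(\lambda)$. Coordinate $m$ of that constraint is an equality if $\lambda_m>0$ and an inequality otherwise. The KKT conditions, which are necessary and sufficient, are $a_j=\pi_j$ for all $j$ together with the stated conditions on $w$ and $\mu$.

(c) Round 1 finds the signs of the $q_{jm}$ and sorts them. Let $P_1<\dots<P_M$ be the prefix sums of $v_{jm}x_{jm}$ in sorted order. By (4), $\alpha_j$ is either a positive $q_{jm}$ or one of the $1/P_h$. Round 2 compares every $q_{jm}$ with every $1/P_h$. This decides (4) for each candidate. It therefore identifies $\alpha_j$, the signs of $q_{jm}-\alpha_j$, and the constraints (3).

Let $E=\{m:q_{jm}=\alpha_j\}$. Coordinates outside $E$ are fixed by (3), so suppose $E\ne\emptyset$. For $m\in E$,

$$
\pi_{jm}=\min\{x_{jm},(\mu_m+\beta v_{jm})_+\},
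$$

where $\beta$ is any number that makes $v_j^\top\pi_j=1/\alpha_j$. As a function of $\beta$, the quantity $v_j^\top\pi_j$ is continuous, nondecreasing and piecewise affine. Its breakpoints are $-\mu_m/v_{jm}$ and $(x_{jm}-\mu_m)/v_{jm}$, and it is constant beyond the extreme ones.

Round 3 sorts the breakpoints. Round 4 compares the value at each breakpoint with $1/\alpha_j$. Either a breakpoint solves the equation, or $\beta$ lies on a known piece of positive slope and solves a known linear equation. Every expression used is a short formula. ∎

## C Proofs of Lemma 3 and Proposition 1

We use two published facts. A *cell* of a finite family of polynomials is a connected component of a set on which all their signs take prescribed values. For an absolute constant $C_0\ge1$:

**Fact 1** (Basu et al., 2005, Theorem 1.1). A family of $m\ge1$ polynomials of degree at most $D\ge1$ in $q$ variables has at most $(C_0mD)^q$ cells.

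**Fact 2** (block elimination; Basu et al., 2006, Section 14.1). Take $m$ polynomials of degree at most $D$ in $(\omega,t)\in\mathbb R^d\times\mathbb R^k$. There is a family of polynomials in $\omega$, with size and degrees at most $(2mD)^{C_0(k+1)}$, on each cell of which the set of sign vectors attained as $t$ varies is constant.

### C.1 Proof of Lemma 3

Put $S=(2C_0ds^2)^r$. The ground set consists of the leaves of all $n$ tests. Let $T(\omega)$ be the set of leaves reached by $(\omega,t)$ for some $t$, and let $\mathcal T=\{T(\omega):\omega\in\mathbb R^d\}$. Since $T(\omega)$ determines the acceptance pattern, it suffices to bound $|\mathcal T|$. We record three properties.

1. *Each member of $\mathcal T$ has at most $p=nS^k$ elements.* Fix $\omega$ and apply Fact 1 in the variable $t$, once for each level of each test.

2. *On any $m\ge1$ leaves, $\mathcal T$ has at most $(\Gamma m)^d$ distinct traces, where $\Gamma=S^{C(k+1)}$.* Reaching a given leaf is a sign condition on at most $rs$ polynomials. Apply Fact 2 to each of the $m$ leaves, and Fact 1 to the union of the resulting families. The trace is constant on each cell of that union.

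3. *For $j\le2d$, at most $n^{2d}S^{d(2k+1)}$ ordered $j$-tuples of leaves lie in a common member of $\mathcal T$.* There are $n^j$ choices of the tests. Run them in parallel on $(\omega,t_1),\dots,(\omega,t_j)$. Each level queries at most $2ds$ polynomials in $d+jk$ variables, so by Fact 1 at most $S^{d+jk}$ tuples of leaves are reached.

Assume $|\mathcal T|>1$, and put $\kappa=|\mathcal T|^{1/(2d)}>1$. We split $\mathcal T$ recursively. Given a nonempty subfamily $\mathcal G$, call a leaf *frequent* if it lies in more than $|\mathcal G|/\kappa$ members of $\mathcal G$. By property 1, at most $p\kappa$ leaves are frequent. By property 2, at most $(\Gamma p\kappa)^d$ members consist only of frequent leaves. Discard these members. Assign each other member to one infrequent leaf that it contains. The resulting nonempty groups are the children of $\mathcal G$, and each has size at most $|\mathcal G|/\kappa$.

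The recursion thus has depth at most $2d$. A subfamily at depth $j$ is identified by the $j$ leaves assigned along its path, and all of its members contain these leaves. By property 3, there are at most $(2d+1)n^{2d}S^{d(2k+1)}$ subfamilies. Every member of $\mathcal T$ is eventually discarded, and $\kappa^d=|\mathcal T|^{1/2}$. Therefore

$$
|\mathcal T|\le(2d+1)\,n^{2d}S^{d(2k+1)}(\Gamma p)^d\,|\mathcal T|^{1/2}.
$$

It follows that $\log|\mathcal T|\le6d\log n+Cd(k+1)\log S$. ∎

### C.2 Proof of Proposition 1

(a) Fix a profile, an agent $i$ and a threshold $\theta$. We build a test that accepts exactly when $\mathrm{expl}_i>\theta$. The variable $t\in\mathbb R^{8M}$ consists of a report of agent $i$ and two triples $(\lambda,\mu,a_i)$, one for the truthful profile and one for the misreported profile. The test proceeds as follows.

- One round rejects inadmissible reports and negative prices, and compares both bundles coordinatewise with the true demand.
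- The next $R$ rounds query the signs of the preactivations at both profiles, layer by layer. On each branch, the network outputs are then polynomials in $(\omega,t)$ of degree at most $R+2$.
- Four rounds carry out Lemma 2(c) for all agents and both profiles in parallel.
- A last round checks the conditions of Lemma 2(b) at both profiles, and checks that the gain in true utility exceeds $\theta$.

Correctness follows from Lemma 2. In the last five rounds, each queried expression is a formula with $O(NM)$ leaves of degree at most $R+2$, and all its divisions are by quantities that are nonzero on the branch. Its sign is that of its numerator times its denominator, a polynomial of degree $O(NMR)$. Every round makes $O(NM^2+d)$ queries. So this is an $(8M,R+6,Cd^2)$-test.

If $K<M$, we instead add the $2KR$ hidden values to $t$ and verify all ReLU equations in one round. This gives an $(8M+2KR,7,Cd^2)$-test. In either case, $d(k+1)r\le Cd_e$.

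For $\mathrm{expl}_i^+$, use Lemma 2(a) in place of 2(b). For $u_i^\omega/u_i^{\rm eq}>\theta$, use only the truthful profile. All three quantities lie in $[0,N]$. Take these tests for all profiles, all agents and all $\theta\in\eta\mathbb Z\cap[0,N]$. There are $O(nN^2/\eta)$ of them, and their acceptance patterns define the required partition. Lemma 3 and $N\le d$ give the bound.

(b) For a fixed profile, the condition $\tilde z_{jm}>\theta$ is decided by a $(0,R+2,Cd^2)$-test. The first $R$ rounds evaluate the network. One round compares all differences $z_{jm}-z_{j'm}$, $0\le j,j'\le N$, with $0$ and $2\psi$, after which $\tilde z$ is affine in $z$. The last round makes the comparison with $\theta$.

Take these tests for all profiles, all $(j,m)$, and a grid of thresholds of spacing $\eta^2/(NM)$ covering $[-2N\psi,2N\psi]$. Two parameters in $\Theta$ with the same pattern have $\|\tilde z-\tilde z'\|_1\le\eta^2$ at each profile. By both parts of Lemma 1, their log utilities differ by at most $\eta$. Lemma 3 bounds the number of patterns. ∎

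## D Proof of Theorem 1

Theorem 6 of Maurer and Pontil (2009) states the following. Let $L\ge16$, and let a class of $[0,1]$-valued functions have, on any $2L$ points, an internal sup-norm cover of radius $1/L$ and size at most $\mathcal N$. Put $\Lambda=\log(10\mathcal N/\delta)$. Then, with probability at least $1-\delta$, every $g$ in the class satisfies

$$\mathbb Eg-\hat{\mathbb E}g\le\sqrt{18\hat{\mathbb V}(g)\Lambda/L}+15\Lambda/(L-1).$$

Apply this to $g$ and $1-g$, and rescale. For a class with values in an interval of length $H$, and covers of radius $H/L$ and size $\mathcal N$, we get with probability at least $1-\delta$ that

$$
|\mathbb Eg-\hat{\mathbb E}g|\le C\Big(\sqrt{\hat{\mathbb V}(g)\,\Lambda/L}+H\Lambda/L\Big)\quad\text{for all }g.\tag{5}
$$

For $L<16$, (5) is trivial.

(i) Proposition 1(a), with $n=2L$ and $\eta=1/L$, supplies the cover. Replacing $\delta$ by $\delta/(4N)$ for a union bound still leaves $\Lambda/L\le C\Delta_e$. Since $0\le\mathrm{expl}_i\le1$, its sample variance is at most $2\hat e_i$. Hence $|e_i-\hat e_i|\le C(\sqrt{\hat e_i\Delta_e}+\Delta_e)$. By the AM–GM inequality, this implies $\hat e_i\le2e_i+C\Delta_e$, so the bound also holds with $e_i$ under the root. The proof for $\mathrm{expl}^+_i$ is identical.

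(ii) Here $W\in[-N\log\psi,0]$. Proposition 1(b), with $\eta=1/L$, gives covers of radius $N/L$ with $\Lambda/L\le C\Delta_w$. Apply (5) with $H=N\log\psi$ and confidence parameter $\delta/2$. The last assertion follows from $\hat{\mathbb V}(W)\le H^2$ when $\Delta_w\le1$, and is trivial otherwise. ∎

## E Proof of Theorem 2

**Exploitability.** The proof above shows that the event of Theorem 1(i) has probability at least $1-\delta/2$. On that event, $\hat\Theta$ contains every $\epsilon$-IC member of $\Theta$. Moreover, every member of $\hat\Theta$ has expected exploitability at most $\epsilon+C(\sqrt{\epsilon\Delta_e}+\Delta_e)$.

The gain from a fixed report under a lottery is the average of the gains under its components. So the exploitability of $\hat f$ is at most the average of theirs. Since $f^{\rm eq}$ is IC, the first claim follows.

**An inequality on the sample.** Write $\ell_\omega=(\log h_i^\omega)_i$ and $\ell_{\omega\omega'}=\big(\log\frac{h_i^\omega+h_i^{\omega'}}2\big)_i$. Let $W_\omega$ and $W_{\omega\omega'}$ be their coordinate sums. We abbreviate the indices $\omega_1,\omega_2,\omega_*$ to $1,2,*$, and put $\|\ell\|^2=\hat{\mathbb E}\sum_i\ell_i^2$. In both variants, all coordinates lie in a fixed interval of length $B\ge1$.

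Integrating $\tanh t\ge t/(1+t)$ gives $\log\cosh t\ge t^2/(2+2t)$ for $t\ge0$. Hence $\log\cosh(t/2)\ge t^2/(12B)$ for $|t|\le B$. With $\kappa=1/(24B)$, it follows that

$$
\hat{\mathbb E}W_{1*}-\tfrac12\hat{\mathbb E}(W_1+W_*)=\hat{\mathbb E}\sum_i\log\cosh\frac{\ell_{1,i}-\ell_{*,i}}2\ge2\kappa\|\ell_*-\ell_1\|^2 .
$$

Since $\omega_*\in\hat\Theta$, steps 3 and 2 of the algorithm give

$$
\hat{\mathbb E}W_{12}-\kappa\|\ell_2-\ell_1\|^2\ \ge\ \hat{\mathbb E}W_{1*}-\kappa\|\ell_*-\ell_1\|^2-\frac1L\ \ge\ \hat{\mathbb E}W_*+\kappa\|\ell_*-\ell_1\|^2-\frac2L .
$$

Each coordinate of $\ell_{12}$ lies between those of $\ell_1$ and $\ell_2$. So $\rho=\|\ell_{12}-\ell_*\|$ is at most $\|\ell_2-\ell_1\|+\|\ell_*-\ell_1\|$, and

$$
\hat{\mathbb E}(W_{12}-W_*)\ge\kappa\rho^2/2-2/L.\tag{6}
$$

**Passing to the population.** Consider the functions $W_{\omega\omega'}-W_{\omega''}$ over all triples in $\Theta$. They take values in $[-NB,NB]$. Let $\Delta=\Delta_w$ in Variant A and $\Delta=\Delta_e$ in Variant B.

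On any $2L$ profiles, Proposition 1 partitions $\Theta$ into at most $e^{CL\Delta}$ classes on which each $\log h_i^\omega$ varies by at most $1/L$. In Variant A, use part (b) with $\eta=1/L$. In Variant B, use part (a) with $\eta=1/L^2$, together with $h_i^\omega\ge1/L$. Triples of classes give a cover of radius $2N/L$, so (5) applies with $H=2NB$ and confidence parameter $\delta/2$.

By Cauchy–Schwarz, $\hat{\mathbb V}(W_{12}-W_*)\le2N\rho^2$. Combining (5) and (6), and minimizing over $\rho$,

$$
\mathbb E(W_{12}-W_*)\ge\frac{\kappa\rho^2}2-C\rho\sqrt{N\Delta}-CNB\Delta\ge-C'NB\Delta .
$$

This is the claim in Variant A. In Variant B,

$$
\mathrm{logNSW}(\hat f)=W_{12}+\sum_i\log u_i^{\rm eq},\qquad
\mathrm{logNSW}(f_{\omega_*})\le W_*+\sum_i\log u_i^{\rm eq}-N\log(1-\gamma).
$$

The term $-N\log(1-\gamma)$ is at most $2N/L$ and is absorbed in the bound. ∎

## F Proof of Theorem 3

### F.1 Networks That Store Labels

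For positive integers $k,r,n$, a *context* is a triple $\chi=(\chi_1,\chi_2,\chi_3)\in[kr]\times[k]\times[nr]$. There are $J=k^2r^2n$ contexts.

**Lemma 4.** Let $\sigma$ assign a label in $\{0,1\}$ to each context.

(a) If $n=1$, a ReLU network of width $O(k)$ and depth $O(r)$, with parameters of magnitude $O(kr)$, computes $\sigma(\chi)$.

(b) For any $n$, a ReLU network of width $O(k+n)$ and depth $O(r)$ computes a function $g(\chi,t)$ of $\chi$ and $t\in[0,1]^n$ with three properties: $g(\chi,0)>0$; if $\sigma(\chi)=0$, then $g(\chi,t)>0$ for all $t$; and if $\sigma(\chi)=1$, then $g(\chi,t)<0$ for some $t$.

*Proof.* We use three devices.

*Lookup.* Take any table $\theta:[kr]\times[k]\to[0,H]$. For a block $I$ of $k$ rows, the expression

$$
\sum_{j\in[k]}\Big(\sum_{i\in I}\theta(i,j)\,(1-|\chi_1-i|)_+-H|\chi_2-j|\Big)_+
$$

equals $\theta(\chi_1,\chi_2)$ if $\chi_1\in I$, and $0$ otherwise. It takes width $O(k)$ and constant depth. Accumulating over $r$ blocks in sequence computes $\theta(\chi_1,\chi_2)$.

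*Digits.* Let $\xi(t)=(3t-1)_+-(3t-2)_+$. The map $t\mapsto3t-2\xi(t)$ preserves $[0,1]$. Iterating it and recording $\xi$ at each step gives $\xi_1,\dots,\xi_r\in[0,1]$. If $t=\sum_{h\le r}2\beta_h3^{-h}$ with $\beta_h\in\{0,1\}$, then $\xi_h=\beta_h$.

*Selection.* We have $\xi_{\chi_3}=\sum_h(\xi_h-|\chi_3-h|)_+$. This sum, like the others below, is accumulated as the digits are produced.

For (a), look up $\theta=\sum_h2\sigma(\chi_1,\chi_2,h)3^{-h}$, extract its digits, and select digit $\chi_3$.

For (b), extract $r$ digits from each coordinate of $t$ in parallel. This gives $\xi\in[0,1]^{nr}$, and every binary vector arises from some $t$. Look up $\theta=\sum_{h\le nr}2^h\sigma(\chi_1,\chi_2,h)$, and set

$$
g=\tfrac12-\xi_{\chi_3}+\Big|\sum_h2^h\xi_h-\theta\Big|+2^{nr+1}\sum_h\min\{\xi_h,1-\xi_h\}.
$$

At $t=0$ we have $\xi=0$, so $g\ge\frac12$. If $\sigma(\chi)=1$, the vector $\xi=\sigma(\chi_1,\chi_2,\cdot)$ gives $g=-\frac12$.

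Suppose $\sigma(\chi)=0$. Because of the last term, rounding $\xi$ to a nearest binary vector does not increase $g$. A binary $\xi$ has either $\xi_{\chi_3}=0$ or $|\sum_h2^h\xi_h-\theta|\ge2$. In both cases $g\ge\frac12$. ∎

Take $k$ and $r$ to be small constant fractions of $K$ and $R$, rounded down, with $k\ge2$. For $n\le M$, these networks then fit in the architecture with $M$ units per layer to spare. Surplus layers compute the identity. Since $KR\ge NM$, we have $d\le8K^2R$, and so $J\ge c\,dRn$. In each construction below, $\Theta$ consists of one network for each labeling that is used.

We also need a binomial estimate. Let $\hat p$ be the sample frequency of an event of probability $p\le\frac12$. Put $X=L(\hat p-p)$ and $\tau^2=Lp(1-p)$. Then $\mathbf EX^4\le3\tau^4+\tau^2$, and Hölder's inequality gives $\mathbf E|X|\ge\tau^3/(\mathbf EX^4)^{1/2}\ge\frac12\min\{\tau^2,\tau\}$. Hence

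$$
\mathbf E(p-\hat p)_+\ge\tfrac18\min\{p,\sqrt{p/L}\}.\tag{7}
$$

In parts (i) and (ii), the types are fixed and the context is encoded in the budgets, as $b=(N+\chi_1,N+\chi_2,N+\chi_3,N,\dots,N)$. The budget constraints are then redundant, so (3) and (4) with $\lambda=0$ describe all solutions of (2).

### F.2 Proof of Part (i)

Take $n=1$, $v_{im}=1/M$, $x_{im}=1$, and the uniform distribution on contexts. Using Lemma 4(a), output $z_{im}=(1+(\psi-1)\sigma(\chi))/M$. Each parameter has magnitude $O(kr+\psi)$, which gives the norm bound. By (4), every agent has utility $\psi^{-\sigma(\chi)}$.

Given the sample, label a context $1$ exactly when its frequency $\hat p_\chi$ is below $1/J$. The generalization error of that network is $N\log\psi\cdot\sum_\chi(1/J-\hat p_\chi)_+$. Now apply (7) and $J\ge c\,dR$. ∎

### F.3 Proof of Part (ii)

Take $n=M$ and $T_i=[\frac1{2M},\frac1M]^M\times[\frac12,1]^M$. Split the resources into sets $G_1,G_2$, each of size at least $M/3$. Agent 1 has true demands $1$, and true values $\frac1{2M}$ on $G_1$ and $\frac1M$ on $G_2$. For $j\ne1$, set $z_j=0$. These agents receive their full demands, so they have utility at least $\frac14$ and exploitability zero.

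For a report $(v',x')$ of agent 1, put $t_m=2-2x'_m$ and output

$$
z_{1m}=16v'_m+\eta^{R+1}g(\chi,t)\,\mathbf 1[m\in G_2].
$$

Computing $16v'$ takes $M$ units per layer and $\ell_1$ norm $M(R+16)$. To obtain the factor $\eta^{R+1}$, multiply the weights of the subnetwork for $g$ by $\eta$, and its biases in layer $h$ by $\eta^h$. For small $\eta>0$, that subnetwork has norm at most $1$.

Every report has $\sum_{m\in G}v'_mx'_m\ge\frac1{12}$ for $G=G_1,G_2$. There are two relevant cases.

- If $g>0$, then $\alpha_1=16$ solves (4). The agent receives only resources in $G_1$, with reported utility $\frac1{16}$. On $G_1$, true values are at most reported values, so the true utility is at most $\frac1{16}$.
- If $g<0$, then $\alpha_1<16$, since otherwise (4) would give $\frac1{12}\le\frac1{16}$. The agent receives only resources in $G_2$, with reported utility above $\frac1{16}$. If it reports all values as $\frac1{2M}$, its true utility exceeds $\frac18$.

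The truthful report has $t=0$ and gives utility exactly $\frac1{16}$. Thus $\mathrm{expl}_1=0$ on contexts labeled $0$, and $\mathrm{expl}_1\in[\frac1{16},1]$ on contexts labeled $1$, however ties are broken.

Reserve one context, and use only labelings that give it label $0$. Give each other context probability $p=\epsilon/J$, and give the reserved one the remaining mass. Every network in $\Theta$ is then $\epsilon$-IC. Given the sample, label an unreserved context $1$ exactly when $\hat p_\chi<p$. By (7), the expected error is at least $\frac{J-1}{128}\min\{p,\sqrt{p/L}\}$. The claim follows from $J\ge c\,dMR$. ∎

### F.4 Proof of Part (iii)

Take $n=1$ and $b=(\frac12,\frac12)$. Demands lie in $[\frac12,1]$, so the demand constraints are redundant and utilities are linear. Encode the context affinely in three of the four public demands. Agent 2 has the single possible value vector $(\frac12,\frac18)$. Agent 1 has values $(\frac12,\frac s2)$, with $s\in[\frac12,1]$. Under labeling $\sigma$, its true parameter in context $\chi$ is $s=(1+\sigma(\chi))/2$.

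At $z=0$, the prices $\lambda=\frac4{1+s}(1,s)$ and (3) show that the unique welfare-maximizing allocation is

$$
a_1=\big(\tfrac{1-s}4,\tfrac12\big),\qquad a_2=\big(\tfrac{1+s}4,0\big).\tag{8}
$$

Using Lemma 4(a), let the network for $\sigma$ output $z_{12}=z_{21}=-4\sigma(\chi)$ and $z_{11}=z_{22}=0$.

- If $\sigma(\chi)=0$, the true $s$ is $\frac12$, and every misreport shrinks the bundle in (8).
- If $\sigma(\chi)=1$, then for every report, $a_1=(0,\frac12)$ and $a_2=(\frac12,0)$ is the unique solution of (2). Indeed, the partial derivative of the objective is $6$ for the holder of each resource and at most $4$ for the other agent. This allocation is (8) at $s=1$.

The network for the true labeling is therefore $0$-IC and maximizes welfare at every profile in the support. All networks in $\Theta$ give utilities at least $\frac18$.

Now take any mechanism and any context. Let $a$ and $a'$ be its expected allocations at the reports $s=\frac12$ and $s=1$. Add three nonnegative quantities: the log welfare loss of $a$ at $s=\frac12$, that of $a'$ at $s=1$, and the positive part of the gain of type $s=1$ from receiving $a_1$ instead of $a_1'$.

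This sum is a lower semicontinuous function of $(a,a')$ on a compact set, and neither the function nor the set depends on the context. It never vanishes, because zero losses force (8), where the gain is $\frac1{16}$. It is thus at least an absolute constant $c_0>0$.

Give $J-1$ contexts probability $p=1/(2\max\{J,L\})$ each, and give the last context the remaining mass. Draw $\sigma$ uniformly. Each of the $J-1$ contexts is absent from the sample with probability $(1-p)^L\ge\frac12$. In that event its label is independent of $\hat f$, so the welfare loss plus exploitability in that context has conditional mean at least $c_0/2$. All other contributions are nonnegative. The average over $\sigma$ is therefore at least $(J-1)pc_0/4\ge c\min\{1,dR/L\}$, and some labeling attains this value. ∎
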